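# Sharp rates for approximating stationary points of stochastic programs in Banach space with finitely many nonconvex directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample average approximation of a nonsmooth, nonconvex stochastic program in an arbitrary separable Banach space. The objective is a strongly convex function plus the expectation of a uniformly Lipschitz integrand. The negative curvature of the integrand is bounded and confined to $k$ directions, up to a remainder that is small in the mean. This holds with a finite $k$ whenever the negative curvature is dominated by a compact operator. On a bounded feasible set, with high probability, every stationary point computed from $N$ samples lies within $O(\sqrt{k\log N/N})$ of a point that is stationary for the true problem up to an error of the same order. Near a strongly metrically subregular stationary point, the error is $O(N^{-1/2}+k/N)$. Neither bound involves the dimension of the space or the entropy of the feasible set, and their dependence on $N$ and $k$ is optimal in the worst case.

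*Keywords:* Sample average approximation; Stationary point; Gårding inequality; Exponential convergence; Metric subregularity

## 1. Introduction

Let $X$ be a separable Banach space and $\xi$ a random vector with support set $\Xi$. This paper concerns the stochastic program

$$\min_{x\in X}\ \psi(x)+F(x),\qquad F(x):=\mathbb E[f(x,\xi)]. \tag{1}$$

The function $f(\cdot,\xi)$ is Lipschitz and may be nonsmooth and nonconvex. The convex function $\psi$ carries a regularizer and, through its domain $\mathcal X$, the constraints. Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, the sample average approximation (SAA) of (1) is

$$\min_{x\in X}\ \psi(x)+\hat f_N(x),\qquad \hat f_N(x):=\frac1N\sum_{i=1}^N f(x,\xi^i). \tag{2}$$

A numerical method for (2) usually delivers only a stationary point. We ask how many samples are needed for all such points to be reliable.

Balaji and Xu [2] studied this question in Banach space for compact $\mathcal X$. They proved consistency for integrands with compact-valued Clarke gradients, and exponential convergence for smooth integrands under metric regularity. Their argument bounds the error of a stationary point by the largest deviation of the sampled gradient over $\mathcal X$.

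Later work on nonconvex problems has mostly followed the same route. In $\mathbb R^d$, Xu [19] treated nonsmooth integrands under calmness conditions. Davis and Drusvyatskiy [6] obtained the rate $\sqrt{d/N}$, up to logarithms, for weakly convex integrands; see also [15]. Tian and Royset showed that uniform laws for subdifferentials can fail [17], and proved them under separability or definability conditions [18]. Dimension-free bounds are known for generalized linear models [6,9]. For optimal control, Milz and Ulbrich [14] and Melnikov and Milz [12] derived rates from the covering numbers of a compact set containing the stationary points.

More is known under convexity. Strongly convex problems have the rate $N^{-1/2}$ with no entropy condition [11,13,16]. For convex problems in $\mathbb R^d$, Feldman [8] and Carmon, Livni and Yehudayoff [4] showed that $\epsilon^{-2}+d\epsilon^{-1}$ samples, up to logarithms, are necessary and sufficient for all SAA minimizers to be $\epsilon$-optimal.

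We show that for nonconvex problems the relevant quantity is the number $k$ of directions in which convexity can fail. We assume that $\psi$ is strongly convex, that $f$ is uniformly Lipschitz, and that $f$ satisfies an inequality of Gårding type with a defect of rank $k$ (Assumption 1). A defect dominated by a compact operator always reduces to one of finite rank (Proposition 1). With the other constants fixed, the results are as follows.

1. If $\mathcal X$ is bounded, all SAA stationary points are nearly stationary for (1), with error of order $\sqrt{k\log(e+N/k)/N}$. For integrands with Lipschitz gradients in Hilbert space the logarithm disappears (Theorems 1 and 3). This holds although the sampled gradients may converge uniformly at an arbitrarily slow rate.
2. Near a strongly metrically subregular stationary point, which may be a saddle point or a kink of $F$, the error is of order $N^{-1/2}+k/N$ (Theorem 4). Thus $\epsilon^{-2}+k\epsilon^{-1}$ samples suffice, up to a constant. Even in $\mathbb R^d$ this improves the order $d\epsilon^{-2}$ that follows from [6].
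3. Both rates are attained, including the logarithm (Theorem 5). For a quadratic form plus a random convex function on a Hilbert ball, our hypothesis is necessary for SAA to be consistent on the whole class (Theorem 6).

The proofs parametrize the stationary points by a $k$-dimensional family of strongly convex problems, a classical device of critical point theory [1]. For the second result we use an idea of [4]: Bregman remainders are nonnegative, so a small mean forces a small variance. In infinite dimension these remainders cannot be controlled uniformly. The main new step replaces them by maxima of two affine functions, which can.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for a closed ball, $d(x,\mathcal C)$ for the distance to a set, and $\mathbb D(\mathcal C,\mathcal C'):=\sup_{x\in\mathcal C}d(x,\mathcal C')$. The symbol $\partial$ denotes the convex subdifferential of $\psi$ and the Clarke gradient of a Lipschitz function. Put

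$$\Gamma:=\partial\psi+\partial F,\qquad \Gamma_N:=\partial\psi+\partial\hat f_N .$$

The sets of stationary points of (1) and (2) are $S:=\Gamma^{-1}(0)$ and $S_N:=\Gamma_N^{-1}(0)$.

**Assumption 1.**

(a) $\psi$ is proper, lower semicontinuous and strongly convex with modulus $\mu>0$: for $\lambda\in[0,1]$,
$$\psi(\lambda x+(1-\lambda)x')\le\lambda\psi(x)+(1-\lambda)\psi(x')-\tfrac\mu2\lambda(1-\lambda)\|x-x'\|^2 .$$

(b) On an open set containing the closure of $\mathcal X=\operatorname{dom}\psi$, the function $f$ is integrable in $\xi$ and $L$-Lipschitz in $x$.

(c) There are a linear map $T:X\to\mathbb R^k$ with $k\ge1$ and $\|T\|\le1$, a constant $\rho\ge\mu$, and a measurable $\gamma\ge0$ with $\mathbb E[\gamma(\xi)]\le\mu/4$, such that

$$f(x+u,\xi)\ge f(x,\xi)+\langle m,u\rangle-\tfrac\rho2|Tu|^2-\gamma(\xi)\|u\|^2 \tag{3}$$

whenever $x,x+u\in\mathcal X$ and $m\in\partial_xf(x,\xi)$.

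For a function $\phi$ of $\xi$, let $P\phi:=\mathbb E[\phi(\xi)]$ and $P_N\phi:=N^{-1}\sum_i\phi(\xi^i)$. We set

$$\kappa:=2\rho/\mu\ge2,\qquad \mathcal G_N:=\{P_N\gamma\le\mu/4\},\qquad \pi_N:=1-\operatorname{Prob}(\mathcal G_N).$$

If $\gamma$ is constant, then $\pi_N=0$.

**Proposition 1.** *Let $K(\xi)$ be nonempty norm compact subsets of a fixed bounded, separable subset of $X^*$. Suppose that $p(u,\xi):=\sup_{a\in K(\xi)}|\langle a,u\rangle|$ is measurable in $\xi$ and that*
$$f(x+u,\xi)\ge f(x,\xi)+\langle m,u\rangle-\|u\|\,p(u,\xi)$$
*for $x,x+u\in\mathcal X$ and $m\in\partial_xf(x,\xi)$. Then, for every $\mu>0$, Assumption 1(c) holds with a finite $k$, and $\pi_N\le e^{-cN}$ for some $c>0$.*

**Proof.** Let $(a_j)$ be dense in the given subset, with $\|a_j\|_*\le\beta$, and put
$$\gamma_k(\xi):=\sup_{\|u\|\le1}\Big(p(u,\xi)-\max_{j\le k}|\langle a_j,u\rangle|\Big)\in[0,\beta].$$
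Compactness of $K(\xi)$ gives $\gamma_k(\xi)\to0$. Hence $P\gamma_k\le\mu/16$ for some $k$. With $Tu:=(\beta\sqrt k)^{-1}(\langle a_j,u\rangle)_{j\le k}$,
$$\|u\|\,p(u,\xi)\le\Big(\gamma_k(\xi)+\frac\mu{16}\Big)\|u\|^2+\frac{4\beta^2k}{\mu}|Tu|^2 .$$
Take $\gamma=\gamma_k+\mu/16$. It is bounded and has mean at most $\mu/8$, so Hoeffding's inequality bounds $\pi_N$. □

**Example 1.** (a) Let $X=\mathbb R^d$, let $\mathcal X$ be compact and convex, and let $f(\cdot,\xi)+\frac\mu2|\cdot|^2$ be convex. No regularizer is needed. Subtract $\frac\mu2|x|^2$ from $f$ and add it to the indicator of $\mathcal X$. Then (3) holds with $T=I$, $k=d$, $\rho=2\mu$ and $\gamma=0$.

(b) Let $f(x,\xi)=g(h(Bx,\xi))$, where $g$ is convex and Lipschitz, $B$ is a compact linear operator, and the derivative of $h(\cdot,\xi)$ is bounded and Lipschitz near $B\mathcal X$, uniformly in $\xi$. The defect is at most a multiple of $\|Bu\|^2$. Since $B^*$ is compact, Proposition 1 applies. This is a common form of control problems for random partial differential equations, with $B$ the embedding of $L^2$ in $H^{-1}$ and $h$ the solution operator.

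(c) Let $X=L^1[0,1]$, and let $\psi(x)=\mu\int x\log x$ on probability densities and $+\infty$ elsewhere. Pinsker's inequality gives Assumption 1(a). Let $f(x,\xi)=\iint W(s,s',\xi)x(s)x(s')\,ds\,ds'$, with $W$ bounded and continuous in $(s,s')$. Proposition 1 applies with $K(\xi)=\{W(s,\cdot,\xi):s\in[0,1]\}$.

By [5, Theorem 2.7.2], each $v\in\partial F(x)$ is the mean of a selection. That is, there is a weak* measurable $m(\xi)\in\partial_xf(x,\xi)$ with

$$\langle v,u\rangle=P\langle m,u\rangle\quad\text{for all }u\in X. \tag{4}$$

We also use standard facts from [3, Chapters 6, 11 and 12]. Let $\mathcal H$ be a countable class of measurable functions with $|\phi|\le B$ and $P\phi^2\le\sigma^2$. Put $W:=\sup_{\phi\in\mathcal H}(P-P_N)\phi$, and let $\varepsilon_i$ be independent random signs. Symmetrization gives

$$\mathbb EW\le2\,\mathbb E\sup_{\phi\in\mathcal H}\frac1N\sum_i\varepsilon_i\phi(\xi^i). \tag{5}$$

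By the contraction principle, the right-hand side does not increase if a 1-Lipschitz function, which may depend on $\xi^i$, is applied to $\phi(\xi^i)$. The inequalities of McDiarmid and Bousquet show that each of

$$W\le\mathbb EW+B\sqrt{2t/N}, \tag{6}$$

$$W\le2\,\mathbb EW+\sigma\sqrt{2t/N}+3Bt/N \tag{7}$$

holds with probability at least $1-e^{-t}$.

Our classes are continuously indexed by separable sets, so they may be treated as countable. A statement is said to hold with probability at least $p$ if it holds on an event of such probability.

## 3. Uniform laws of large numbers for a partial proximal mapping

Assumption 1 is in force in Sections 3–5. For $y\in\mathbb R^k$ let
$$\Phi(x,y):=\psi(x)+F(x)+\tfrac\rho2|Tx-y|^2,$$
and define $\Phi_N$ in the same way from $\hat f_N$.

**Lemma 1.** *The function $\Phi(\cdot,y)$ has a unique minimizer $J(y)$. The mapping $J$ is $\kappa$-Lipschitz, and*

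$$\rho T^*(y-TJ(y))\in\Gamma(J(y)),\qquad \|x-J(Tx)\|\le\tfrac2\mu\,d(0,\Gamma(x)). \tag{8}$$

*On $\mathcal G_N$ the same statements hold for $\Phi_N$, its minimizer $J_N(y)$, and $\Gamma_N$.*

**Proof.** By (4), $F$ satisfies (3) with $\mu/4$ in place of $\gamma(\xi)$. On $\mathcal G_N$ so does $\hat f_N$, and it suffices to treat $F$.

Applying (3) at the midpoint of $x,x'\in\mathcal X$ gives
$$\tfrac12\Phi(x,y)+\tfrac12\Phi(x',y)-\Phi\big(\tfrac{x+x'}2,y\big)\ge\tfrac\mu{16}\|x-x'\|^2 .$$
The function $\Phi(\cdot,y)$ is lower semicontinuous. It is bounded below because $\psi$ grows quadratically. Hence minimizing sequences are Cauchy and converge to a unique minimizer. Its optimality condition is the inclusion in (8).

Adding (3) to the same inequality with the two points exchanged, we obtain
$$\langle v-v',x-x'\rangle\ge\tfrac\mu2\|x-x'\|^2-\rho|T(x-x')|^2,\qquad v\in\Gamma(x),\ v'\in\Gamma(x').$$
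Thus $\Gamma+\rho T^*T$ is strongly monotone with modulus $\mu/2$. Its value at $J(y)$ contains $\rho T^*y$, which yields the remaining assertions. □

Fix $y$ and let $z=J(y)$. By (4) and (8), there are $w\in\partial\psi(z)$ and a selection $m(\xi)\in\partial_xf(z,\xi)$ with $Pm+w=\rho T^*(y-Tz)$. Put
$$D(u):=\psi(z+u)-\psi(z)-\langle w,u\rangle\ge\tfrac\mu2\|u\|^2 .$$
We call $(z,w,m,D)$ the *data at $y$*. For $z+u\in\mathcal X$ and $y'\in\mathbb R^k$, direct expansion gives

$$\begin{aligned}\Phi_N(z+u,y')-\Phi_N(z,y')={}&D(u)+P_N[f(z+u,\cdot)-f(z,\cdot)]-P\langle m,u\rangle\\&+\tfrac\rho2|Tu|^2-\rho\langle y'-y,Tu\rangle .\end{aligned} \tag{9}$$

On $\mathcal G_N$, it follows from (3) that

$$\Phi_N(z+u,y')-\Phi_N(z,y')\ge\tfrac12D(u)+(P_N-P)\langle m,u\rangle-\rho|y'-y|\,\|u\| . \tag{10}$$

Both relations hold for $\Phi$ with $P$ in place of $P_N$.

The next lemma explains why no geometric condition on $X$ is needed. Part (i) is the bound of Kakade, Sridharan and Tewari [10]; we include its short proof.

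**Lemma 2.** *Let $(z,w,m,D)$ be the data at $y$, and let $U_r:=\{u:D(u)\le\mu r^2/2\}$.*

(i) *If $b_i\in X^*$ and $\|b_i\|_*\le B$, then $\mathbb E\sup_{u\in U_r}N^{-1}\sum_i\varepsilon_i\langle b_i,u\rangle\le Br/\sqrt N$.*

(ii) *If $\theta>0$, $t\ge0$ and $r\ge\frac{10L}{\theta\mu}\sqrt{(1+t)/N}$, then with probability at least $1-e^{-t}$,*
$$|(P_N-P)\langle m,u\rangle|\le\theta\max\{D(u),\mu r^2/2\}\quad\text{for all }u .$$

**Proof.** (i) Let $\chi$ be the convex conjugate of $D$, so that $\chi(0)=0$. Strong convexity of $D$ at midpoints gives
$$\tfrac12\chi(a+b)+\tfrac12\chi(a-b)\le\chi(a)+\|b\|_*^2/(2\mu).$$
By induction, $\mathbb E\chi(\lambda\sum_i\varepsilon_ib_i)\le\lambda^2NB^2/(2\mu)$. Fenchel's inequality then yields
$$\lambda\,\mathbb E\sup_{u\in U_r}\sum_i\varepsilon_i\langle b_i,u\rangle\le\frac{\mu r^2}2+\frac{\lambda^2NB^2}{2\mu}.$$
Take $\lambda=\mu r/(B\sqrt N)$.

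(ii) Let $Z:=\sup_{u\in U_r}|(P_N-P)\langle m,u\rangle|$. Since $0\in U_r\subset B_r(0)$, part (i) and (5) give $\mathbb EZ\le4Lr/\sqrt N$. By (6), with probability at least $1-e^{-t}$,
$$Z\le5Lr\sqrt{(1+t)/N}\le\theta\mu r^2/2 .$$
This proves the claim on $U_r$. If $\mu r^2/2<D(u)<\infty$, apply it to $\mu r^2u/(2D(u))$, which lies in $U_r$ by convexity. □

**Theorem 1.** *Suppose that Assumption 1 holds. Let $Y\subset\mathbb R^k$ be a closed ball of radius $R$, and let $t\ge0$. With probability at least $1-e^{-t}-\pi_N$, the event $\mathcal G_N$ occurs and*

$$\sup_{y\in Y}\|J_N(y)-J(y)\|\le\delta_N(t):=\frac{CL}{\mu}\sqrt{\frac{t+k\log\big(e+\frac{\rho R}{L}\sqrt{N/k}\big)}{N}}, \tag{11}$$

*where $C$ is an absolute constant. If $X$ is a Hilbert space and every $f(\cdot,\xi)$ has a $\beta$-Lipschitz gradient, one may take instead*

$$\delta_N(t):=\frac{C(L+\beta\kappa R)}{\mu}\sqrt{\frac{t+k}{N}} . \tag{12}$$

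**Proof.** Fix $y$, and take $y'=y$ and $u=J_N(y)-J(y)$ in (10). The left-hand side is nonpositive. By Lemma 2(ii) with $\theta=1/4$,
$$\|J_N(y)-J(y)\|\le\frac{40L}\mu\sqrt{\frac{1+s}N}$$
on $\mathcal G_N$, outside an event of probability $e^{-s}$.

Choose a net of $Y$ with mesh $h=(L/\rho)\sqrt{k/N}$ and at most $(1+2R/h)^k$ points. Apply the last bound at these points with $s=t+k\log(1+2R/h)$. Passing from the net to $Y$ adds at most $2\kappa h=(4L/\mu)\sqrt{k/N}$. This proves (11).

In the smooth Hilbert case, (10) gives $\|J_N(y)-J(y)\|\le4\|\zeta_y\|/\mu$, where $\zeta_y:=(P_N-P)\nabla f(J(y),\cdot)$. A random vector $b$ bounded by $B$ satisfies $\mathbb E\|(P_N-P)b\|\le B/\sqrt N$. Therefore (6) gives
$$\|\zeta_y-\zeta_{y'}\|\le\beta\kappa|y-y'|(1+\sqrt{2s})/\sqrt N$$
with probability at least $1-e^{-s}$. The same bound holds for $\|\zeta_y\|$ with $L$ in place of $\beta\kappa|y-y'|$.

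For $j\ge0$ take a net of mesh $2^{-j}R$ with at most $(1+2^{j+1})^k$ points, the first net being the center of $Y$. Link each point to a nearest point of the preceding net, and use $s=t+j+1+k\log(1+2^{j+1})$ at level $j$. The failure probabilities sum to at most $e^{-t}$. Summing along the links and using continuity of $\zeta_y$ gives (12). □

Near a stationary point, the factor $\sqrt k$ can be removed from the leading term. Put
$$\epsilon_N(t):=\frac L\mu\Big(\sqrt{\frac{1+t}N}+\frac kN\Big).$$

**Theorem 2.** *Suppose that Assumption 1 holds. Let $x^*\in S$, $y^*=Tx^*$ and $0<\eta\le1$. There is a constant $C_0$, depending only on $\kappa$ and $\eta$, such that for $0\le t\le N$, with probability at least $1-2e^{-t}-\pi_N$, the event $\mathcal G_N$ occurs and*
$$\|J_N(y)-J(y)\|\le\eta\max\{|y-y^*|,\ C_0\epsilon_N(t)\}\quad\text{for all }y\in\mathbb R^k .$$

**Proof.** By (8), $x^*=J(y^*)$. Let $(x^*,w^*,m^*,D_*)$ be the data at $y^*$, so that $Pm^*+w^*=0$. Put
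$$\theta:=\Big(\frac{\eta}{32\kappa}\Big)^2,\qquad r_0:=C_0\epsilon_N(t),\qquad V_r:=\{x:D_*(x-x^*)\le\mu r^2/2\}\subset B_r(x^*).$$
We require $C_0\ge10/\theta$. By Lemma 2(ii), outside an event of probability $e^{-t}$,

$$|(P_N-P)\langle m^*,u\rangle|\le\theta\max\{D_*(u),\mu r_0^2/2\}\quad\text{for all }u. \tag{13}$$

We work on the part of $\mathcal G_N$ where (13) holds. In Steps 1–4, fix $r\ge r_0$ and $y$ with $|y-y^*|\le r/(4\kappa)$.

*Step 1: localization.* Suppose that $\mu r^2/2<D_*(u)<\infty$. Then
$$\rho|y-y^*|\,\|u\|\le\mu r\|u\|/8<D_*(u)/4 .$$
By (13) and (10) for the data at $y^*$, we get $\Phi_N(x^*+u,y)>\Phi_N(x^*,y)$. Hence $J_N(y)\in V_r$. The same argument for $\Phi$ gives $J(y)\in V_r$.

*Step 2: a minorant with two affine pieces.* Let $(z,w,m,D)$ be the data at $y$. Put $b:=m-m^*$ and
$$\ell(\xi):=f(z,\xi)-f(x^*,\xi)-\langle m^*(\xi),z-x^*\rangle+\big(\tfrac\rho2+\gamma(\xi)\big)r^2 .$$
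By (3), $\ell\ge0$. For $x\in V_r$, write $u=x-z$, so that $\|u\|\le2r$, and define
$$\phi_x(\xi):=\max\{\langle b(\xi),u\rangle,\ -\ell(\xi)\}.$$
Applying (3) once at $z$ and once at $x^*$, we obtain

$$f(x,\xi)-f(z,\xi)\ge\langle m^*(\xi),u\rangle+\phi_x(\xi)-\tfrac\rho2|Tu|^2-\gamma(\xi)\|u\|^2 . \tag{14}$$

We need two deterministic estimates. Since $\Phi(z,y)\le\Phi(x^*,y)$, identity (9) for $\Phi$ and the data at $y^*$ gives

$$D_*(z-x^*)+P\ell\le\big(\tfrac\mu8+\tfrac\rho2+\tfrac\mu4\big)r^2\le\rho r^2 . \tag{15}$$

Next, $Pb=\rho T^*(y-Tz)+w^*-w$, where $|y-Tz|\le9r/8$, and
$$\langle w^*-w,u\rangle=D(u)+D_*(z-x^*)-D_*(x-x^*).$$
Together with (15), this yields

$$P\langle b,u\rangle\le D(u)+4\rho r^2 . \tag{16}$$

*Step 3: reduction of the variance.* By (15), the negative part of $\phi_x$ has mean at most $\rho r^2$. The positive part may be much larger, so we scale it down. Put
$$\tilde\phi_x:=\lambda_x\phi_x^+-\phi_x^-\le\phi_x,\qquad \lambda_x:=\min\{1,\ 7\rho r^2/P\phi_x^+\},$$
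with $\lambda_x=1$ if $P\phi_x^+=0$. We claim that

$$D(u)+P\tilde\phi_x-P\langle b,u\rangle\ge\tfrac\mu2\|u\|^2 . \tag{17}$$

If $\lambda_x=1$, this follows from $\phi_x\ge\langle b,u\rangle$. Otherwise $P\tilde\phi_x\ge6\rho r^2$. By (16), the left-hand side of (17) is then at least $2\rho r^2\ge\frac\mu2\|u\|^2$.

Let $W:=\sup_{x\in V_r}(P-P_N)\tilde\phi_x$. By (13), $|(P_N-P)\langle m^*,x-z\rangle|\le\theta\mu r^2$ on $V_r$. Substituting (14) and (17) in (9), we find

$$\Phi_N(x,y)-\Phi_N(z,y)\ge\tfrac\mu4\|x-z\|^2-\theta\mu r^2-W,\qquad x\in V_r . \tag{18}$$

*Step 4: the bound on $W$.* We have $|\tilde\phi_x|\le4Lr$ and $P|\tilde\phi_x|\le8\rho r^2$. Hence $P\tilde\phi_x^2\le32L\rho r^3$. Since $z\in V_r$, $\phi_z=0$ and $0\le\lambda_x\le1$, inequality (5) gives
$$\mathbb EW\le2\,\mathbb E\sup_{x\in V_r}\frac1N\sum_i\varepsilon_i\phi_x^+(\xi^i)+2\,\mathbb E\sup_{x\in V_r}\frac1N\sum_i\varepsilon_i\phi_x^-(\xi^i).$$
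Each $\phi_x^\pm(\xi^i)$ is a 1-Lipschitz function of $\langle b(\xi^i),x-x^*\rangle$, and $\|b\|_*\le2L$. The contraction principle and Lemma 2(i), applied to the data at $y^*$, give $\mathbb EW\le8Lr/\sqrt N$. By (7), outside an event of probability $e^{-s}$,
$$W\le\frac{16Lr}{\sqrt N}+8\sqrt{\frac{L\rho r^3s}N}+\frac{12Lrs}N .$$
For a suitable $C_1=C_1(\kappa,\theta)$, the right-hand side is at most $\theta\mu r^2$ whenever

$$r\ge C_1\frac L\mu\Big(\frac1{\sqrt N}+\frac sN\Big). \tag{19}$$

In that case, (18) with $x=J_N(y)$ yields

$$\|J_N(y)-J(y)\|\le\sqrt{8\theta}\,r . \tag{20}$$

*Step 5: all scales.* For $j\ge0$ let $r_j=2^jr_0$. The ball $\{|y-y^*|\le r_j/(4\kappa)\}$ contains a net of mesh $\sqrt\theta\,r_j/(2\kappa)$ with at most $(1+\theta^{-1/2})^k$ points. Put
$$s_j:=t+j+1+k\log(1+\theta^{-1/2}).$$
We have $t+j+1\le2^j(1+t)$ and $t\le N$. Hence (19) holds for every pair $(r_j,s_j)$ once $C_0=C_0(\kappa,\eta)$ is large enough.

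Thus (20) holds at all points of all nets, outside an event of probability $\sum_je^{-t-j-1}\le e^{-t}$. Since $J$ and $J_N$ are $\kappa$-Lipschitz, $\|J_N-J\|\le4\sqrt\theta\,r_j$ on the $j$th ball. The first ball containing a given $y$ has $r_j\le\max\{r_0,8\kappa|y-y^*|\}$. The choice of $\theta$ finishes the proof. □

## 4. Convergence of stationary points

Theorem 1 gives a rate of convergence that requires no regularity of the solution set.

**Theorem 3.** *Suppose that Assumption 1 holds and that $T\mathcal X$ lies in a closed ball $Y$ of radius $R$.*

(i) *$S$ is nonempty and compact. On $\mathcal G_N$, so is $S_N$.*

(ii) *Let $\delta_N(t)$ be as in Theorem 1. With probability at least $1-e^{-t}-\pi_N$, for every $x\in S_N$ there is $z\in\mathcal X$ with*
$$\|x-z\|\le\delta_N(t),\qquad d(0,\Gamma(z))\le\rho\,\delta_N(t).$$
*On the same event, the statement also holds with $(S,\Gamma_N)$ in place of $(S_N,\Gamma)$.*

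(iii) *For each $\epsilon>0$ there is $c(\epsilon)>0$ such that, for large $N$, $\mathbb D(S_N,S)\le\epsilon$ with probability at least $1-e^{-c(\epsilon)N}-\pi_N$.*

**Proof.** (i) By (8), $S$ is the image under $J$ of the set of fixed points of the continuous map $TJ:Y\to Y$. That set is compact, and it is nonempty by Brouwer's theorem. The same applies to $J_N$.

(ii) If $x\in S_N$, then $x=J_N(Tx)$. Take $z=J(Tx)$. Theorem 1 bounds $\|x-z\|$, and (8) gives $d(0,\Gamma(z))\le\rho\|x-z\|$. The other direction is symmetric.

(iii) The compact set $\{y\in Y:d(J(y),S)\ge\epsilon/2\}$ contains no fixed point of $TJ$. Hence $|y-TJ(y)|>\delta$ on this set for some $\delta\in(0,\epsilon/2)$. Suppose that $\sup_Y\|J_N-J\|\le\delta$ and $x\in S_N$. Then $y=Tx$ satisfies $|y-TJ(y)|\le\|x-J(y)\|\le\delta$, so $d(x,S)\le\epsilon$. Apply Theorem 1 with $t$ a small multiple of $N$. □

**Remark 1.** Part (ii) cannot be derived from uniform convergence of gradients on $\mathcal X$. On the unit ball of $\ell^2$, let $f(x,\xi)=\frac12\sum_j\sigma_j\xi_jx_j^2$. Here $\sigma_j\downarrow0$, and the $\xi_j$ are independent signs read from the binary digits of a uniform variable. Proposition 1 applies, and $F=0$. With probability at least $1-e^{-1}$, some $j\le2^N$ has $\xi^1_j=\dots=\xi^N_j=1$. Then
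$$\sup_{\|x\|\le1}\|\nabla\hat f_N(x)-\nabla F(x)\|\ge\sigma_{2^N},$$
and this can tend to zero arbitrarily slowly.

## 5. Exponential convergence

Under the metric regularity assumed in [2], Theorem 3(ii) gives locally $d(x,S)\le(1+\alpha\rho)\delta_N(t)$ for $x\in S_N$, where $\alpha$ is the regularity constant. A better rate holds at isolated stationary points. The mapping $\Gamma$ is *strongly metrically subregular* at $x^*\in S$ if, for some $\alpha,\bar r>0$,

$$\|x-x^*\|\le\alpha\,d(0,\Gamma(x))\quad\text{for all }x\in B_{\bar r}(x^*); \tag{21}$$

see [7]. At an isolated point of $S$, metric regularity implies (21). The next theorem shows that the sampled problem inherits (21), up to a constant factor and an additive error.

**Theorem 4.** *Suppose that Assumption 1 and (21) hold. There is a constant $C\ge1$, depending only on $\rho/\mu$ and $\alpha\rho$, such that for $0\le t\le N$, with probability at least $1-2e^{-t}-\pi_N$,*

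$$\|x-x^*\|\le\frac C\mu\left(L\sqrt{\frac{1+t}N}+\frac{Lk}N+d(0,\Gamma_N(x))\right)\quad\text{for all }x\in B_{\bar r/2}(x^*). \tag{22}$$

**Proof.** Apply Theorem 2 with $\eta=1/(2+2\alpha\rho)$. Let $x\in B_{\bar r/2}(x^*)$ and
$$\sigma:=C_0\epsilon_N(t)+\tfrac2\mu\,d(0,\Gamma_N(x)).$$
If $\sigma>\bar r/4$, then $\|x-x^*\|\le2\sigma$ and we are done. Otherwise let $z=J(Tx)$. By Lemma 1 and Theorem 2,
$$\|x-z\|\le\sigma+\eta\|x-x^*\|\le\bar r/2 .$$
So (21) applies at $z$, and (8) gives $\|z-x^*\|\le\alpha\rho\|x-z\|$. Consequently
$$\|x-x^*\|\le(1+\alpha\rho)\|x-z\|\le(1+\alpha\rho)\sigma+\tfrac12\|x-x^*\|,$$
which proves (22). □

**Corollary 1.** *Under the hypotheses of Theorem 4, let $2CLk/(\mu N)\le\epsilon\le L/\mu$. Then $S_N\cap B_{\bar r/2}(x^*)\subset B_\epsilon(x^*)$ with probability at least*
$$1-6\exp\Big(-\frac{N\mu^2\epsilon^2}{4C^2L^2}\Big)-\pi_N .$$
*If also $T\mathcal X$ is bounded, $\pi_N\to0$, and $\Gamma$ is strongly metrically subregular at every point of $S$, then $\sqrt N\,\mathbb D(S_N,S)$ is bounded in probability.*

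**Proof.** Take $1+t=N\mu^2\epsilon^2/(4C^2L^2)$ in (22); if $t<0$, there is nothing to prove. In the second statement $S$ is compact and discrete, hence finite. Combine the first statement with Theorem 3(iii). □

The factor in front of the exponential is an absolute constant, whereas a covering argument puts a covering number there.

Inequality (3) excludes concave kinks. They can be admitted in the $k$ distinguished directions if their positions are sufficiently random. An example is $g(y,\xi)=-|\langle a,y\rangle-s|$, where $\xi=(a,s)$, $a$ is bounded, and $s$ has a bounded conditional density given $a$.

**Corollary 2.** *Let $f$ satisfy Assumption 1. Let $g:\mathbb R^k\times\Xi\to\mathbb R$ be integrable in $\xi$ and $L$-Lipschitz in $y$. Put*
$$\omega_r(y,\xi):=\operatorname{diam}\bigcup_{|y'-y|<r}\partial_yg(y',\xi),$$
*and suppose that $\mathbb E[\omega_r(y,\xi)]\le\rho r$ for all $y$ and $r>0$. Define $\Gamma$ and $\Gamma_N$ from the integrand $f(x,\xi)+g(Tx,\xi)$, and assume (21). Then, for $0\le t\le N$ and a larger $C=C(\rho/\mu,\alpha\rho)$, inequality (22) holds with probability at least $1-5e^{-t}-\pi_N$.*

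**Proof.** For each $y$, the set $\partial_yg(y,\xi)$ is almost surely a singleton, and $G:=Pg$ has a $\rho$-Lipschitz gradient. The integrand $f+G\circ T$ therefore satisfies Assumption 1 with constants $2L$ and $2\rho$, and it has the same $\Gamma$. Theorem 4 for this integrand gives (22) with $d(0,\Gamma_N(x))+\tau(Tx)$ in place of $d(0,\Gamma_N(x))$, where
$$\tau(y):=\mathbb D\big(P_N\partial_yg(y,\cdot),\{\nabla G(y)\}\big).$$

Let $0<\theta\le1/2$, $|y-y^*|\le r$ and $|y'-y|\le\theta r$. Almost surely,
$$\tau(y')\le|(P_N-P)\nabla g(y^*,\cdot)|+\big|(P_N-P)(\nabla g(y,\cdot)-\nabla g(y^*,\cdot))\big|+P_N\omega_{2\theta r}(y,\cdot)+\theta\rho r .$$
By (6), the first term is at most $L(1+\sqrt{2t})/\sqrt N$ outside an event of probability $e^{-t}$. The variables averaged in the second and third terms are bounded by $2L$ and have second moments at most $2L\rho r$. By (7), the last three terms sum to at most $4\theta\rho r$ outside an event of probability $2e^{-s}$, provided that $s\ge1$ and $r\ge C(\theta)Ls/(\rho N)$.

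As in Step 5 of Theorem 2, use radii $2^jr_0$, with $r_0$ a large multiple of $\epsilon_N(t)$. Take nets of mesh $\theta2^jr_0$ and $s_j=t+j+1+k\log(1+2/\theta)$. Outside an event of probability $3e^{-t}$, this gives
$$\tau(y)\le C'\mu\epsilon_N(t)+8\theta\rho|y-y^*|\quad\text{for all }y .$$
For small $\theta$, the last term is absorbed by the left-hand side of (22). □

## 6. Sharpness of the rates

The first theorem below shows that the dependence on $N$ and $k$ in Theorems 3(ii) and 4 cannot be improved. We make no such claim for the other constants. Its part (ii) adapts Feldman's idea [8] of using exponentially many directions, one of which the sample misses.

**Theorem 5.** *There are absolute constants $c,c_1>0$ with the following properties. In each case the problem is finite dimensional, $\psi$ is $\frac12|x|^2$ restricted to the unit ball, and Assumption 1 holds with $\mu=1$, $\rho=256$, $L=300$, $\gamma=0$ and the given $k$.*

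(i) *If $N\ge c_1k$, there is a problem for which, with probability at least $1/2$, some $x\in S_N$ satisfies*
$$|x-z|+d(0,\Gamma(z))\ge c\sqrt{k\log(N/k)/N}\quad\text{for all }z .$$

(ii) *If $N\ge k$, there is a problem with $S=\{0\}$ and $|x|\le d(0,\Gamma(x))$ for all $x$, for which, with probability at least $1/2$, every global minimizer $x$ of (2) satisfies*
$$|x|\ge c\,(N^{-1/2}+k/N).$$

**Proof.** (i) Put $h=(k/N)^{1/8}$ and $\delta=\frac18\sqrt{k\log(N/k)/N}$. If $c_1$ is large, then $N^{-1/2}\le\delta<h^2/24$. Choose $n\ge(2h)^{-k}$ points $y_j\in B_{1/2}(0)\subset\mathbb R^k$ at mutual distances at least $h$. On $X=\mathbb R^k\times\mathbb R$, let $T(y,s)=y$ and
$$f(y,s,\xi):=\max_{j\le n}\big\{\xi_js-\tfrac12|y-y_j|^2\big\}-\tfrac12|y|^2,$$
where the $\xi_j$ are independent random signs. Since $f+|y|^2$ is a maximum of affine functions with slopes of norm at most $2$, Assumption 1 holds.

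On the cell $\mathcal C_j:=\{|y-y_j|<h/4,\ |s|<h^2/8\}$, the maximum is attained at $j$ for every $\xi$. The objective of (2) on $\mathcal C_j$ is therefore
$$\tfrac12s^2+\bar\xi_js-\tfrac12|y-y_j|^2,\qquad \bar\xi_j:=P_N\xi_j .$$
The true objective is the same without the middle term.

Suppose that $\bar\xi_j\in[\delta,2\delta]$. Then $x=(y_j,-\bar\xi_j)\in S_N$. Every $z=(y,s)$ within $\delta/2$ of $x$ lies in $\mathcal C_j$ and has $d(0,\Gamma(z))\ge|s|\ge\delta/2$.

By Stirling's formula, each possible value of $\bar\xi_j$ in $[\delta,2\delta]$ has probability at least $(2N)^{-1/2}e^{-4N\delta^2}$. There are at least $\sqrt N/4$ such values. Hence
$$n\operatorname{Prob}(\bar\xi_j\in[\delta,2\delta])\ge\tfrac16\big(\tfrac12(N/k)^{1/16}\big)^k\ge1$$
for large $c_1$. By independence, a suitable $j$ exists with probability at least $1-e^{-1}$.

(ii) Let $X=\mathbb R^k$ and $T=I$. The integrand $\xi x_1$, with $\xi$ a random sign, has error $|P_N\xi|$. This is at least a constant times $N^{-1/2}$ with probability at least $1/2$. It remains to construct a problem with error of order $k/N$, since we may then take the worse of the two.

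The usual bound on spherical caps provides $n=\lceil e^{k/2048}\rceil$ unit vectors $v_j$ with $\langle v_i,v_j\rangle\le1/32$ for $i\ne j$. Put $p=(\log n)/(2N)\le1/2$ and $r=p/4$. Let the $\xi_j$ be independent Bernoulli variables with mean $p$, and define
$$g(x,\xi):=\frac1r\sum_{j\le n}(\xi_j-p)\big(\langle v_j,x\rangle-r\big)_+^2 .$$
If $q$ terms are nonzero at a point of $B_{4r}(0)$, then $qr\le4r\sqrt{q+q^2/32}$, so $q\le32$. Consequently, on this ball, $|g|\le288r$, $|\nabla g|\le192$, and $g+128|x|^2$ is convex.

Let $f:=\max\{g,300(|x|-3r)\}$ on $B_{4r}(0)$, and $f:=300(|x|-3r)$ elsewhere. The two formulas agree near the sphere $|x|=4r$. Thus $f$ is 300-Lipschitz and $f+128|x|^2$ is convex. Moreover, $f=g$ on $B_{2r}(0)$, so $0\in S$.

Every $m\in\partial_xf(x,\xi)$ satisfies $\langle m,x\rangle\ge\langle\nabla g(x,\xi),x\rangle$ on $B_{4r}(0)$, and $\langle m,x\rangle\ge0$ elsewhere. Since $P\nabla g=0$, we get $\langle v,x\rangle\ge|x|^2$ for all $v\in\Gamma(x)$. This is the required error bound.

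Finally, $(1-p)^N\ge e^{-2pN}=1/n$. So with probability at least $1-e^{-1}$, some $j$ has $\xi^1_j=\dots=\xi^N_j=0$. The objective of (2) then equals $2r^2-pr<0$ at $2rv_j$, while it is nonnegative on $B_r(0)$. Every global minimizer therefore has norm greater than $r\ge2^{-14}k/N$. □

The last theorem shows that, in a natural class of problems, either the rates above hold or SAA can fail entirely. Its negative half adapts an example from [16].

**Theorem 6.** *Let $Q$ be a bounded self-adjoint operator on an infinite dimensional separable Hilbert space. Consider the problems*
$$\min_{\|x\|\le1}\ \tfrac12\langle Qx,x\rangle+\mathbb E[g(x,\xi)],$$
*where $g$ is integrable in $\xi$, and convex and uniformly Lipschitz in $x$ on $B_2(0)$.*

(i) *If the essential spectrum of $Q$ lies in $(0,\infty)$, every such problem can be written in the form (1) so that Assumption 1 holds with $\pi_N=0$.*

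(ii) *Otherwise there is such a problem with $S=\{0\}$ and $\|x\|\le d(0,\Gamma(x))$ for all $x$, for which almost surely every $S_N$ is a nonempty subset of the unit sphere.*

**Proof.** (i) Choose $\mu>0$ below the essential spectrum. Then $Q-\mu I+\rho\Pi$ is positive semidefinite for an orthogonal projection $\Pi$ of finite rank and $\rho=\mu+\|Q\|$. Take $\psi=\frac\mu2\|x\|^2$ on the unit ball, $f=g+\frac12\langle(Q-\mu I)x,x\rangle$, $T=\Pi$ and $\gamma=0$.

(ii) Write $Q=Q^+-Q^-$, the difference of its positive and negative parts. Zero belongs to the essential spectrum of $Q^+$, so there is an orthonormal sequence with $\|Q^+v_j\|<2^{-j}$. Let $a=\sum_{j\ge1}2^{-j}v_j$, and let $\xi_j$ be the binary digits of a uniform variable. Let $\Pi_\xi$ project onto the orthogonal complement of $\{v_j:\xi_j=0\}$, and put
$$g(x,\xi):=\tfrac12\langle Q^-x,x\rangle+4\|\Pi_\xi x\|-\langle a,x\rangle .$$

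The true and sampled objectives are both convex. For $x\neq0$ we have $\mathbb E\|\Pi_\xi x\|\ge\mathbb E\|\Pi_\xi x\|^2/\|x\|\ge\|x\|/2$. So the true objective is at least $\|x\|$ and vanishes at $0$. Hence $S=\{0\}$ and $d(0,\Gamma(x))\ge1$ for $x\ne0$.

The sampled objective attains its minimum on the weakly compact unit ball. Almost surely, for each $N$ some $j$ has $\xi^1_j=\dots=\xi^N_j=0$. The derivative of the sampled objective along $v_j$ is then $\langle Q^+v_j,x\rangle-2^{-j}<0$ throughout the ball. No interior point is stationary. □
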